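# The limits of higher moments information in concentration inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a concentration inequality that uses only the first $p$ moments of $n$ independent random variables on $[0,1]$ can come to the true tail of their sum. We compare the best threshold that such an inequality can certify at level $2\delta$ with the true threshold at level $\delta$. For all $n\ge1$, $p\ge2$ and $\delta\le10^{-3}$, the worst-case difference is of order $\min(n,\ln(1/\delta)/p)$. We also find the asymptotically exact constant in two regimes. It is $1/\pi$ when $1\ll\ln(1/\delta)\ll p$, uniformly in $n$. It is $\max_{w>0}\tanh^2(w)/(2w)\approx0.2913$ when $1\ll p\ll\ln(1/\delta)\le np$. All the lower bounds hold for identically distributed summands.

## 1 Introduction

A concentration inequality turns partial information about random variables into a bound on the tail of their sum. The inequality of Hoeffding (1963) needs the means and the ranges, and that of Bennett (1962) also uses the variances. Light (2020) refined both with the first $p$ moments, for arbitrary $p$, and Batzaya et al. (2026) extended these refinements to dependent variables. A bounded distribution is determined by its moments, so one may hope that a good enough inequality approaches the true tail as $p$ grows. Light's Hoeffding type bound does not (see Example 1). This paper determines how far it can be improved by any inequality that uses the same information.

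For a random variable $S$ let
$$q_\delta(S)=\min\{t:\mathbb P(S>t)\le\delta\}$$
be its true threshold at level $\delta$. Let $S_n=\sum_{i=1}^nX_i$ and $R_n=\sum_{i=1}^nY_i$ be sums of independent random variables on $[0,1]$, where $X_i$ and $Y_i$ have the same first $p$ moments for each $i$. An inequality based on these moments cannot distinguish $S_n$ from $R_n$. The best threshold it can certify at level $2\delta$ is therefore the supremum of $q_{2\delta}(R_n)$ over all such $R_n$. Its worst-case loss is
$$\Lambda(n,p,\delta)=\sup\big(q_{2\delta}(R_n)-q_\delta(S_n)\big),$$
where the supremum is over all such pairs of sums. Some slack in the level, here a factor of $2$, is necessary (see Remark 1).

Write $L=\ln(1/\delta)$ and
$$\kappa=\max_{w>0}\frac{\tanh^2w}{2w}\approx0.2913 .$$
We prove that $\Lambda(n,p,\delta)$ lies between two absolute constant multiples of $\min(n,L/p)$ for all $n\geq 1$, $p\ge2$ and $\delta\le10^{-3}$. We also prove that
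$$
\frac pL\,\Lambda(n,p,\delta)\longrightarrow
\begin{cases}
1/\pi & \text{if } L\to\infty \text{ and } L/p\to0,\\[2pt]
\kappa & \text{if } p\to\infty,\ L/p\to\infty \text{ and } n\ge L/p
\end{cases}
$$
(see Theorem 4). Thus $p$ moments locate the tail to within order $L/p$, however many summands there are, and no inequality does better. When $L$ and $p$ are comparable we determine only the order of the loss.

Much of the work on optimal inequalities studies the worst distribution with given moments; see Bentkus (2004), Pandit and Meyn (2006), Pinelis (2014) and Pelekis et al. (2015). Our question is how far that worst case can be from the actual distribution. For one random variable and given moments, this is the subject of the Chebyshev–Markov–Stieltjes inequalities (Krein and Nudelman, 1977). Also for one variable, Kong and Valiant (2017) showed that $p$ moments determine the distribution to order $1/p$ in Wasserstein distance.

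For sums, the closest earlier bounds we know come from couplings. The Gaussian approximation of Zaitsev (1987) gives $\Lambda=O(L)$ for $p\ge2$, with no gain from further moments; Laha and Austern (2026) give related Gaussian couplings with explicit constants. Theorem 2.2 of Cattaneo et al. (2026) uses all $p$ moments and gives $\Lambda=O(\sqrt L\,(n/\delta)^{1/(p+1)})$. That bound grows with $n$ and does not tend to zero as $p$ grows.

Our lower bounds come from a pair of random variables with equal moments, one of which has an atom in a region that the other rarely reaches. For the upper bounds we compare moment-generating functions when $L$ is large relative to $p$, and characteristic functions when it is small.

## 2 Main results

Section 2.1 treats a single random variable. Section 2.2 gives the lower bounds for sums, and Section 2.3 gives the matching upper bounds. The proofs are in Section 4.

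We write $X\sim_pY$ if $X$ and $Y$ take values in $[0,1]$ and $\mathbb EX^k=\mathbb EY^k$ for $k=1,\dots,p$. The sums $S_n=\sum X_i$ and $R_n=\sum Y_i$ are *$p$-matched* if each has independent summands and $X_i\sim_pY_i$ for all $i$. For summands in intervals of length $b$, all differences of thresholds are multiplied by $b$.

We put $\psi_X(s)=\ln\mathbb Ee^{sX}$ and $\phi_X(\xi)=\mathbb Ee^{i\xi X}$. Recall that $\psi_X(s)/s$ is nondecreasing in $s>0$. The Chebyshev polynomials are defined by $T_k(\cosh w)=\cosh(kw)$. Throughout, $L=\ln(1/\delta)$. The letters $c$ and $C$ denote positive constants that may change from line to line and are absolute unless we say otherwise.

### 2.1 Bounds for a single random variable

We begin with the example behind all our lower bounds.

**Proposition 1.** *Let $p\ge1$ and $0<a<y\le d\le1$. For $a\le x\le d$ define*
$$G(x)=\int_a^x\sqrt{\frac{d-u}{u(u-a)(1-u)}}\,du .$$
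*There exist $X\sim_pY$ with*
$$\mathbb P(X>a)\le e^{-pG(d)}\qquad\text{and}\qquad\mathbb P(Y=y)\ge e^{-pG(y)} .$$
*If $d=1$, they can be chosen so that $X\le a$.*

When $y=d=1$ and $a=1/\cosh^2w$, the substitution $u=a\cosh^2v$ gives $G(1)=2w$. So for every $w>0$ there exist $X\sim_pY$ with
$$X\le1-\tanh^2w\qquad\text{and}\qquad\mathbb P(Y=1)\ge e^{-2pw}.\tag{1}$$

The next theorem shows that (1) is asymptotically extremal for moment-generating functions. Let $\tau_p$ be the smallest $\tau\ge0$ such that, for all $X\sim_pY$ and all $s>0$,
$$\frac{\psi_Y(s')}{s'}\le\frac{\psi_X(s)}{s},\qquad\text{where }\ \frac1{s'}=\frac1s+\tau .\tag{2}$$

**Theorem 1.** *For every $p\ge2$ we have $\kappa/p\le\tau_p\le68/p$. Moreover, $p\,\tau_p\to\kappa$ as $p\to\infty$.*

Inequality (2) has no error term, so it passes to $p$-matched sums by addition. We also need two estimates for arguments of size at most a constant times $p$. Put
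$$\gamma_p=\frac{68\,(0.96)^p}{p},\qquad r_p=\min(0.7p,\ 1/\gamma_p).$$
Then $r_p\ge p/68$ for every $p$, and $r_p=0.7p$ for large $p$.

**Lemma 1.** *Let $p\ge2$, $X\sim_pY$ and $0\le r\le r_p$. For every nonnegative polynomial $P$ of degree at most $2$,*
$$\mathbb E\,P(Y)e^{rY}\le(1+\gamma_pr)\,\mathbb E\,P(X)e^{rX}.$$
*In particular, $\psi_Y''(r)\le(1+\gamma_pr)^2\,\psi_X''(r)$.*

**Lemma 2.** *For every $\eta\in(0,1)$ there are $c>0$ and $p_0$, depending only on $\eta$, such that for $p\ge p_0$, $X\sim_pY$ and $|\xi|\le2(1-\eta)p$,*
$$|\phi_Y(\xi)-\phi_X(\xi)|\le e^{-cp}\,|\xi|\,\big(1-|\phi_X(\xi)|\big).$$

The factor $1-|\phi_X(\xi)|$ prevents these errors from accumulating over many summands.

### 2.2 Concentration inequalities: lower bounds

**Theorem 2.** *Let $n,p\ge1$, $0<\delta<1$ and $M\ge1$. In each of the following cases there exist $t$ and $p$-matched sums $S_n,R_n$, each with identically distributed summands, such that*
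$$\mathbb P(S_n>t)\le\delta\qquad\text{and}\qquad\mathbb P(R_n\ge t+\lambda)\ge M\delta .$$

*(i) $3\ln(eM)<L\le p$ and*
$$\lambda=\frac{L}{\sqrt{\pi^2p^2+4L^2}}\left(1-\Big(\frac{3\ln(eM)}{L}\Big)^{2/3}\right).$$

*(ii) $k$ is an integer with $1\le k\le n$ and $k<L-\ln M$, and*
$$\lambda=k\tanh^2\Big(\frac{L-\ln M-k}{2kp}\Big).$$

Consider any valid inequality that uses only the range and the first $p$ moments, and apply it to $S_n$. Its bound at $t+\lambda$ is at least $M\delta$, although the true tail is already at most $\delta$ at $t$. This covers Light's Hoeffding type inequality, his Bennett type inequality for nonnegative variables, and every improvement that uses the same data.

**Remark 1.** (i) The loss need not tend to zero if both thresholds are taken at the same level. Let $X$ have density $3(1-\delta)$ on $[0,1/3]$ and $3\delta$ on $[2/3,1]$. On this support, take the component of the indicator of $[2/3,1]$ that is orthogonal to the polynomials of degree at most $p$. Adding a small positive multiple of it to the density gives $Y\sim_pX$ with $\mathbb P(Y\ge2/3)>\delta$. Hence $q_\delta(Y)-q_\delta(X)\ge1/3$ for every $p$.

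(ii) Much more slack does not help. The lower bounds with constants $1/\pi$ and $\kappa$ follow from Theorem 2 whenever $\ln M=o(L)$.

### 2.3 Concentration inequalities: upper bounds

**Theorem 3.** *Let $n\geq1$, $p\ge2$ and $0<\delta\le10^{-3}$, and let $S_n,R_n$ be $p$-matched.*

*(i) We have*
$$q_\delta(R_n)\le q_\delta(S_n)+\max(\tau_p,3\gamma_p)\,L+C\Big(1+\frac{\ln L}{p}\Big).$$

*(ii) For every $\eta\in(0,1)$ there are $c_\eta,L_\eta>0$, depending only on $\eta$, such that if $L\le c_\eta p$, then*
$$q_{2\delta}(R_n)\le q_\delta(S_n)+\frac{1+\eta}{1-\eta}\cdot\frac{\max(L,L_\eta)}{\pi p}.$$

Theorems 1–3 together give our main result.

**Theorem 4.** *(i) For all $n\ge1$, $p\ge2$ and $0<\delta\le10^{-3}$,*
$$c\min(n,L/p)\le\Lambda(n,p,\delta)\le C\min(n,L/p).$$

*(ii) If $L\to\infty$ and $L/p\to0$, then $\Lambda(n,p,\delta)=(1/\pi+o(1))\,L/p$, uniformly in $n\ge1$.*

*(iii) If $p\to\infty$ and $L/p\to\infty$, then $\Lambda(n,p,\delta)=(\kappa+o(1))\,L/p$, uniformly in $n\ge L/p$.*

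*All three statements remain true if each sum is required to have identically distributed summands.*

The condition $p\ge2$ is needed. With one moment the variance is free, and the loss is unbounded in $n$.

**The approach.** Theorem 1 shows that the Chernoff thresholds $\inf_{s>0}(\psi(s)+L)/s$ of two $p$-matched sums differ by at most $\tau_pL$. This does not prove Theorem 3, because a Chernoff threshold can exceed the true one by an amount of order $\sqrt n$. For part (i) we restore the missing factor of Talagrand (1995), from above and from below, at the cost of a bounded shift. Lemma 1 shows that the two sums have nearly the same missing factor.

A bounded shift is too large when $L\ll p$. For part (ii) we instead subtract from both sums an independent random variable whose characteristic function vanishes outside the range of Lemma 2. It must be nonnegative with probability $1-O(\delta)$, but it need only be small with constant probability. This asymmetry produces the constant $1/\pi$. Since $1/\pi>\kappa$, true thresholds in this regime can differ by more than Chernoff thresholds ever do.

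**An inequality with loss of optimal order.** Given the moments, choose any distributions that have them, for example finitely supported ones, and let $S_n$ be the corresponding sum. Under the conditions of Theorem 4(i), every $p$-matched $R_n$ satisfies
$$\mathbb P\big(R_n>q_\delta(S_n)+CL/p\big)\le2\delta .\tag{3}$$
Exchanging the two sums shows that the threshold in (3) is at most $q_{\delta/2}(R_n)+O(L/p)$. Unlike Light's Hoeffding type bound, (3) is not in closed form, and we have not computed $C$.

**Example 1** (Uniform summands). For identically distributed summands on $[0,1]$, Theorem 2 of Light (2020) bounds $\mathbb P(S_n-\mathbb ES_n\ge t)$ by $\exp(-2t^2/(nC_p))$. Its proof shows that $C_p\ge(\mathbb EX_1^2/\mathbb EX_1)^2$, which equals $4/9$ for the uniform distribution. Certifying level $2\delta$ therefore requires $t\ge\sqrt{2n(L-\ln2)/9}$.

On the other hand, $\mathbb Ee^{s(X_1-1/2)}\le e^{s^2/24}$ gives $q_\delta(S_n)-n/2\le\sqrt{nL/6}$. For $\delta\le10^{-3}$ the loss of that inequality is thus at least $0.03\sqrt{nL}$, for every $p$. By Theorem 4 the same information permits a loss of at most $CL/p$.

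## 3 Conclusions

For independent summands on $[0,1]$, $p\ge2$ and $\delta\le10^{-3}$, the cost of knowing only $p$ moments is a shift of order $\min(n,\ln(1/\delta)/p)$ in the threshold, if a factor of two in the probability is allowed. The sharp constant is $1/\pi$ in the moderate tail regime of Theorem 4(ii) and $\kappa$ in the deep tail regime of Theorem 4(iii). The transition between the two constants, where $\ln(1/\delta)$ is proportional to $p$, remains open.

## 4 Proofs

### 4.1 Proofs of the results in Section 2.1

**Proof of Proposition 1.** We combine a weighted Bernstein–Walsh inequality (see Saff and Totik, 1997) with the standard duality between polynomial approximation and moment matching (see Lepski et al., 1999). A related two-interval problem with equal weights is solved in Eremenko and Yuditskii (2007).

Let $\Gamma=[0,a]\cup[d,1]$ if $d<1$, and $\Gamma=[0,a]$ if $d=1$. On $\mathbb C\setminus\Gamma$ define
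$$\omega(z)=\frac1{\sqrt{z(z-a)}}\sqrt{\frac{z-d}{z-1}},$$
with the two factors asymptotic to $1/z$ and $1$ at infinity. Both factors are positive on $(a,d)$. The boundary values of $\omega$ on $\Gamma$ are purely imaginary and integrable.

Hence $G(z)=\operatorname{Re}\int_a^z\omega$ is single-valued and extends $G$ continuously to $\mathbb C$. It is harmonic off $\Gamma$, equals $0$ on $[0,a]$ and $G(d)$ on $[d,1]$, and is $\ln|z|+O(1)$ at infinity.

If $Q$ is a polynomial of degree at most $p$, then $\ln|Q|-pG$ is subharmonic off $\Gamma$ and bounded above near infinity. The maximum principle gives
$$e^{-pG(y)}|Q(y)|\le\max_\Gamma e^{-pG}|Q| .$$
By the Hahn–Banach and Riesz theorems there is a signed measure $\nu$ on $\Gamma$ with $\int e^{pG}d|\nu|\le1$ and $\int Q\,d\nu=e^{-pG(y)}Q(y)$ for all such $Q$.

Consider the measure $\nu^+$, and the measure $\nu^-$ with an atom of mass $e^{-pG(y)}$ added at $y$. They have equal moments of orders $0,\dots,p$, and their common mass is at most $1$. Add the missing mass to each at the point $a$, and let $X$ and $Y$ have the resulting distributions. Then $\mathbb P(X>a)=\nu^+(\Gamma\setminus[0,a])$, which is at most $e^{-pG(d)}$ and is zero if $d=1$. ∎

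**Proof of Lemma 1.** Let $m=p-1$. Let $Q$, of degree at most $p-2$, interpolate $e^{rx}$ at the $m$ Chebyshev nodes of $[0,1]$. The interpolation error formula gives
$$|Q(x)-e^{rx}|\le\varepsilon(r):=\frac{2e^r(r/4)^m}{m!}\qquad(0\le x\le1).$$
The ratio $\varepsilon(r)/r$ is increasing. Using $m!\ge(m/e)^m$, $(p/m)^m\le e$ and $0.175\,e^{1.7}<0.96$, we get $\varepsilon(0.7p)\le2e^{1.7}(0.96)^{p-1}$. Therefore $\varepsilon(r)\le\gamma_pr/4\le1/4$ for $r\le r_p$.

Write $\varepsilon=\varepsilon(r)$. Since $e^{rx}\ge1$ and $PQ$ has degree at most $p$,
$$(1-\varepsilon)\,\mathbb EP(Y)e^{rY}\le\mathbb EP(Y)Q(Y)=\mathbb EP(X)Q(X)\le(1+\varepsilon)\,\mathbb EP(X)e^{rX}.$$
The first claim follows because $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. For the second, use
$$\psi_X''(r)=\min_a\frac{\mathbb E(X-a)^2e^{rX}}{\mathbb Ee^{rX}} .$$
Apply the first claim to the numerator and, with $X$ and $Y$ exchanged, to the denominator. ∎

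**Proof of Theorem 1.** Apply (2) to the pair in (1) and let $s\to\infty$. This gives $1-2pw\tau\le1-\tanh^2w$ for every $w>0$, so $\tau_p\ge\kappa/p$.

For the upper bounds, fix $X\sim_pY$ and $s>0$, and put $a=\psi_X(s)/s\in[0,1]$. Let $\mu$ and $\nu$ be the distributions of $X$ and $Y$ multiplied by $(x-a)^2$. They have equal moments of orders $0,\dots,p-2$. Define
$$m_X(r)=\int e^{r(x-a)}d\mu,\qquad m_Y(r)=\int e^{r(x-a)}d\nu .$$
Taylor's formula gives
$$0=\frac{\mathbb Ee^{s(X-a)}-1}{s}=\mathbb E(X-a)+\int_0^s\Big(1-\frac rs\Big)m_X(r)\,dr ,$$
and $(\mathbb Ee^{s'(Y-a)}-1)/s'$ has the analogous expansion. So (2) is equivalent to
$$\int_0^{s'}\Big(1-\frac r{s'}\Big)m_Y(r)\,dr\le\int_0^s\Big(1-\frac rs\Big)m_X(r)\,dr .\tag{4}$$

**Step 1.** Inequality (4) holds if $\tau\ge\gamma_p$ and $s'\le r_p$. In particular, $\tau_p\le68/p$.

**Proof of Step 1.** For $r\le s'$, Lemma 1 gives $m_Y(r)\le(1+\tau r)m_X(r)$. Also
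$$(1-r/s')(1+\tau r)\le1-r/s'+\tau r=1-r/s .$$
This proves (4). If $\tau=68/p$, both conditions hold for every $s$, because $s'<1/\tau$.

*Reduction for large $p$.* Fix $\kappa'>\kappa$ and $\Theta>1$. We will prove (4) for $\tau=\kappa'/p$, all $s\le\Theta p$ and all large $p$. Since $\psi(s)/s$ is nondecreasing, (2) then holds for all $s$ with $\tau=(\kappa'+1/\Theta)/p$. As $\kappa'$ and $\Theta$ are arbitrary, the theorem follows.

In the rest of this proof, constants depend on $\kappa'$ and $\Theta$, and $p$ is large in terms of them. By Step 1 we may assume $s'>0.7p$. Since $\kappa>0.29$, this gives
$$p/s=p/s'-\kappa'<1.14<4\kappa .\tag{5}$$
Fix $\kappa<\kappa_2<\kappa_1<\kappa'$ and define $s_1,s_2$ by $1/s_j=1/s+\kappa_j/p$. Then $s'<s_1<s_2<s$, and the ratios of consecutive terms lie in $[1+c,C]$. Put $A=m_X(0)+m_X(s)$.

**Step 2.** We have $\int e^{s_1(x-a)}d\nu\le CA$.

**Proof of Step 2.** Let $a<y\le1$, and put $H=s_2(y-a)$ and $z=a+H/s$. Then $y-z=\kappa_2H/p$ and $y/z\le s/s_2\le C$. For $x\ge z$ let
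$$g(x)=\operatorname{arccosh}(2x/z-1)=2\operatorname{arcsinh}\sqrt{(x-z)/z}.$$
We have $g(y)\le C$ and $\tanh^2(g(y)/2)=1-z/y$. The definition of $\kappa$ gives $g(y)\ge(1-z/y)/\kappa\ge(y-z)/\kappa$.

Let $k=\lfloor H/(2g(y))\rfloor$ and $Q(x)=T_k(2x/z-1)^2$. The degree of $Q$ is $2k\le\kappa p/\kappa_2\le p-2$. On $[0,z]$ we have $0\le Q\le1$, and on $[z,1]$ we have $\frac14e^{2kg}\le Q\le e^{2kg}$.

If $z\le x\le y$, then $2kg(x)\le H\le s(x-a)$. If $x\ge y$, then, because $\operatorname{arcsinh}(v)/v$ is decreasing and by (5),
$$2kg(x)\le H\sqrt{\frac{x-z}{y-z}}=\sqrt{\frac{Hp(x-z)}{\kappa_2}}\le H+\frac{p(x-z)}{4\kappa_2}\le H+s(x-z)=s(x-a).$$
Thus $0\le Q(x)\le1+e^{s(x-a)}$ on $[0,1]$, and so $\int Q\,d\nu=\int Q\,d\mu\le A$. On $[y,1]$ we have $Q\ge\frac14e^{H-2g(y)}\ge ce^H$. Hence
$$\nu([y,1])\le CAe^{-s_2(y-a)} .$$
Integrate this bound against $s_1e^{s_1(y-a)}dy$ over $(a,1]$. Step 2 follows since $\nu([0,1])\le A$ and $s_1/(s_2-s_1)\le C$.

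**Step 3.** For $0\le r\le s'$ we have $m_Y(r)\le m_X(r)+Ce^{-cp}A$.

**Proof of Step 3.** We use a random walk representation of the Chebyshev expansion, as in Sachdeva and Vishnoi (2013). Let $D$ be the difference of two independent Poisson variables with mean $r/2$. Then $\mathbb E\cosh(wD)=e^{r(\cosh w-1)}$ for all complex $w$, that is,
$$e^{rv}=\mathbb E\,T_{|D|}(1+v).$$
Let $Q(v)=\mathbb E[T_{|D|}(1+v);\,|D|\le p-2]$. Since $r\le4p$, Markov's inequality with $w=1/4$ gives $\varepsilon:=\mathbb P(|D|>p-2)\le e^{-cp}$.

For $-1\le v\le0$ we have $|e^{rv}-Q(v)|\le\varepsilon$. For $0\le v\le1$ we have $0\le e^{rv}-Q(v)\le e^{rv}$. Writing $1+v=\cosh w$, the Cauchy–Schwarz inequality also gives
$$e^{rv}-Q(v)\le\sqrt{\varepsilon\,\mathbb E\cosh(2wD)}=\sqrt\varepsilon\,e^{r(2v+v^2)}\le\sqrt\varepsilon\,e^{3rv}.$$
Choose a constant $\beta\in(0,1)$ with $(1+2\beta)s'\le s_1$. A weighted geometric mean of the two bounds is at most $\varepsilon^{\beta/2}e^{s_1v}$. Therefore
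$$|e^{rv}-Q(v)|\le e^{-cp}(1+e^{s_1v})\qquad(-1\le v\le1).$$
The polynomial $Q(x-a)$ has the same integral under $\mu$ and $\nu$. The integral of $1+e^{s_1(x-a)}$ is at most $2A$ under $\mu$, and at most $CA$ under $\nu$ by Step 2. This proves Step 3.

**Step 4.** Inequality (4) holds.

**Proof of Step 4.** By Step 3, the right side of (4) minus the left side is at least
$$\int_0^s\min(\tau r,\,1-r/s)\,m_X(r)\,dr-Cpe^{-cp}A .$$
We have $|m_X'|\le m_X$ and $1\le s'\le s-1$. Hence the intervals $[0,1]$ and $[s-1,s]$ together contribute at least
$$\frac{\tau\,m_X(0)}{2e}+\frac{m_X(s)}{2es}\ge\frac{cA}{p}$$
to the integral. The difference is therefore nonnegative for large $p$. ∎

**Proof of Lemma 2.** Constants here depend on $\eta$. We may assume $\xi>0$.

Suppose first that $\xi\le1$, and let $\sigma^2$ be the common variance. Taylor expansion about the common mean gives $|\phi_Y(\xi)-\phi_X(\xi)|\le2\sigma^2\xi^{p+1}/(p+1)!$. With $X'$ an independent copy of $X$,
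$$1-|\phi_X(\xi)|\ge\tfrac12\,\mathbb E\big(1-\cos\xi(X-X')\big)\ge\sigma^2\xi^2/3 .$$
These two bounds prove the claim in this case.

Now let $\xi\ge1$. Choose $\alpha$ with $\phi_X(\xi)=e^{i\alpha}|\phi_X(\xi)|$ and put $g(x)=1-\cos(\xi x-\alpha)$, so that $\mathbb Eg(X)=1-|\phi_X(\xi)|$. Let $\mathcal B$ be the set of entire functions $f$ with $|f(z)|\le e^{\xi|\operatorname{Im}z|}$, and let
$$N=\sup_{f\in\mathcal B}|\mathbb Ef(Y)-\mathbb Ef(X)|\le2 .$$
Since $e^{i\xi z}\in\mathcal B$, it suffices to prove $N\le e^{-cp}\,\mathbb Eg(X)$. Put $J=[-\eta/2,1+\eta/2]$.

**Step 1.** Every $f\in\mathcal B$ can be written as $Q+\rho$, where $Q$ is a polynomial of degree at most $p$ and $|\rho|,|\rho'|,|\rho''|\le\varepsilon:=e^{-cp}$ on $J$.

**Proof of Step 1.** Fix $w>0$ with $(1-\eta^2)\sinh w<w$. On the ellipse $\frac12+\frac{1+\eta}2\cos(u+iw)$, $u\in\mathbb R$, we have $|f|\le e^{(1-\eta^2)p\sinh w}$. So the $k$th Chebyshev coefficient of $f$ on $J$ has modulus at most $2e^{(1-\eta^2)p\sinh w-kw}$. Truncate the series at degree $p$, and use $|T_k|\le1$, $|T_k'|\le k^2$ and $|T_k''|\le k^4$ on $[-1,1]$.

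**Step 2.** There is $h\in3p\varepsilon\,\mathcal B$ with $|\rho-h|\le Cp^3\varepsilon\,g$ on $[0,1]$.

**Proof of Step 2.** The zeros of $g$ are spaced $2\pi/\xi$ apart, so at most $p$ of them lie in $J$. Call these $x_j$. With $\operatorname{sinc}v=(\sin v)/v$, take the classical interpolant (see Vaaler, 1985)
$$h(x)=\sum_j\big(\rho(x_j)+\rho'(x_j)(x-x_j)\big)\operatorname{sinc}^2\frac{\xi(x-x_j)}2 .$$
Then $\rho-h$ and its derivative vanish at every $x_j$. Both $|\sin z|$ and $|\operatorname{sinc}z|$ are at most $e^{|\operatorname{Im}z|}$, so $h\in3p\varepsilon\,\mathcal B$. Bernstein's inequality for functions of exponential type gives $|h''|\le3p\varepsilon\xi^2\le12p^3\varepsilon$ on $\mathbb R$.

Let $x\in[0,1]$, and let $\Delta$ be its distance to the nearest zero of $g$. Then $g(x)\ge2(\xi\Delta/\pi)^2\ge\Delta^2/5$. If that zero lies in $J$, Taylor's theorem gives $|\rho(x)-h(x)|\le Cp^3\varepsilon\Delta^2$. Otherwise $\Delta\ge\eta/2$, and the same bound follows from $|\rho-h|\le4p\varepsilon$. This proves Step 2.

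Finally, $1-g\in\mathcal B$, so $\mathbb Eg(Y)\le\mathbb Eg(X)+N$. Writing $f=Q+h+(\rho-h)$ and taking the supremum over $f$ gives
$$N\le3p\varepsilon N+Cp^3\varepsilon\,\big(2\,\mathbb Eg(X)+N\big).$$
For large $p$ the terms in $N$ can be moved to the left side. This yields $N\le e^{-cp}\,\mathbb Eg(X)$ with a smaller $c$. ∎

### 4.2 Proofs of the results in Section 2.2

**Proof of Theorem 2.** Take $X\sim_pY$ from Proposition 1 and an integer $1\le k\le n$. Let each $X_i$ be distributed as $X$ with probability $k/n$ and equal to $a$ otherwise. Define $Y_i$ from $Y$ in the same way. Then $X_i\sim_pY_i$. Since $\binom nk(k/n)^k\ge1$ and $(1-k/n)^{n-k}\ge e^{-k}$,
$$\mathbb P(S_n>na)\le k\,\mathbb P(X>a),\qquad\mathbb P\big(R_n\ge na+k(y-a)\big)\ge e^{-k}\,\mathbb P(Y=y)^k.\tag{6}$$

(i) Take $k=1$, $a=1/2$ and $d=1/2+\ell$, where $0<\ell<1/2$. On $[a,d]$ we have $2\le(u(1-u))^{-1/2}\le2(1-4\ell^2)^{-1/2}$. Also $\int_a^d\sqrt{(d-u)/(u-a)}\,du=\pi\ell/2$. Hence
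$$\pi\ell\le G(d)\le\frac{\pi\ell}{\sqrt{1-4\ell^2}} .$$
Because $L\le p$, by continuity we can choose $\ell$ with $pG(d)=L$. The upper bound then gives
$$\ell\ge\frac{L}{\sqrt{\pi^2p^2+4L^2}}\ge\frac L{4p}.$$
Put $h=(3\ln(eM)/L)^{2/3}<1$ and $y=d-h\ell$. Then
$$p\big(G(d)-G(y)\big)\ge2p\int_y^d\sqrt{\frac{d-u}{\ell}}\,du=\frac43\,p\ell h^{3/2}\ge\ln(eM).$$
So $\mathbb P(X>a)\le\delta$ and $\mathbb P(Y=y)\ge eM\delta$. Since $y-a=(1-h)\ell\ge\lambda$, part (i) follows from (6).

(ii) Use the pair in (1) with $w=(L-\ln M-k)/(2kp)$. Then $\mathbb P(X>a)=0$, $k(y-a)=k\tanh^2w=\lambda$ and $e^{-k}e^{-2pwk}=M\delta$. Apply (6). ∎

### 4.3 Proofs of the results in Section 2.3

**Proof of Theorem 3(i).** Let $\varphi$ be the standard normal density, and let
$$\theta(x)=\int_0^\infty e^{-xv}\varphi(v)\,dv\qquad(x\ge0)$$
be the factor in Talagrand (1995). The function $\theta$ is decreasing with $\theta(0)=1/2$, and Jensen's inequality gives $\theta(x)\ge e^{-x}/2$. The function $x\theta(x)=\int_0^\infty e^{-v}\varphi(v/x)\,dv$ is increasing. Hence
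$$\theta(x)\le\max(1,y/x)\,\theta(y)\qquad(x,y>0).\tag{7}$$
Put $K=50$.

**Step 1.** Let $W$ be a sum of independent mean-zero random variables on $[-1,1]$, with variance $B^2>0$. For all $s,\lambda\ge0$,
$$\mathbb E[e^{-sW};W\ge K+\lambda]\le e^{-s\lambda}\theta(sB),\qquad\mathbb E[e^{-sW};W>-K]\ge e^{-s}\theta(sB).\tag{8}$$

**Proof of Step 1.** Suppose $B\ge5$, and let $\varphi_B$ be the $N(0,B^2)$ density. The Berry–Esseen theorem holds with a constant below $1$ (Shevtsova, 2010), so the distribution functions of $W$ and $N(0,B^2)$ differ by at most $1/B$. Consequently, if $0\le f\le1$ and every set $\{f>u\}$ is an interval, then
$$\Big|\mathbb Ef(W)-\int f\varphi_B\Big|\le\frac2B\le\int_0^K\varphi_B .$$
The last inequality holds because $\int_0^{50}\varphi(w/B)\,dw\ge\int_0^{50}\varphi(w/5)\,dw>2$.

The choice $f(w)=e^{-s(w-K-\lambda)}\mathbf 1\{w\ge K+\lambda\}$ gives
$$e^{s\lambda}\,\mathbb E[e^{-sW};W\ge K+\lambda]\le\int_K^\infty e^{-sw}\varphi_B(w+\lambda)\,dw+e^{-sK}\int_0^K\varphi_B\le\theta(sB).$$
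The choice $f(w)=\min(1,e^{-sw})\mathbf 1\{w>-K\}$ gives $\mathbb E[e^{-sW};W>-K]\ge\theta(sB)$.

Now suppose $B<5$. Then $\mathbb P(|W|\ge K)\le1/100$, and the first inequality in (8) follows from $\theta(sB)\ge e^{-5s}/2$. Moreover,
$$\mathbb E[W;W>-K]=\mathbb E[-W;W\le-K]\le B^2/K\le1/2,$$
so $\mathbb E[W\mid W>-K]\le1$. Jensen's inequality gives $\mathbb E[e^{-sW};W>-K]\ge e^{-s}/2$, which implies the second inequality. This proves Step 1.

Write $\psi=\psi_{S_n}$, $\chi=\psi_{R_n}$ and $t=q_\delta(S_n)$. The two sums have the same mean and variance, and we may assume that this variance is positive. By (2) and the Chernoff bound,
$$q_\delta(R_n)\le\frac{\psi(r)+L}{r}+\tau_pL\qquad\text{for every }r>0.\tag{9}$$
Let $I(r)=r\psi'(r)-\psi(r)=\int_0^rv\psi''(v)\,dv$. Inequality (8) with $s=0$ gives $\mathbb P(S_n>\mathbb ES_n-K)\ge1/2$, so $\psi'(0)<t+K$. Hence
$$s=\sup\{r\ge0:\ \psi'(r)\le t+K\text{ and }I(r)\le L\}$$
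is positive. If $s=\infty$, then $\psi(r)/r\le t+K$ for all $r$, and letting $r\to\infty$ in (9) finishes the proof. So assume $s<\infty$, and put $u=\psi'(s)$, $I=I(s)$ and $B^2=\psi''(s)$.

**Step 2.** We have $u\le t+K$, $I\le L$ and $e^{-I-s}\theta(sB)\le\delta$.

**Proof of Step 2.** The first two inequalities hold by the choice of $s$, and at least one of them is an equality. If $I=L$, the third is clear. If $u=t+K$, let $\mathbb E_s$ denote expectation under the measure with density $e^{sS_n-\psi(s)}$. Under this measure the summands remain independent, and $W=S_n-u$ has mean $0$ and variance $B^2$. By (8),
$$\delta\ge\mathbb P(S_n>t)=e^{-I}\,\mathbb E_s[e^{-sW};W>-K]\ge e^{-I-s}\theta(sB).$$

**Step 3.** If $s\le r_p$, then $q_\delta(R_n)\le t+3\gamma_pL+C$.

**Proof of Step 3.** Summing Lemma 1 over the summands gives $\chi''(r)\le(1+3\gamma_pr)\psi''(r)$ on $[0,s]$. Put $h=3\gamma_pL$. Since $\chi'(0)=\psi'(0)$ and $I\le L$, integration gives
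$$\chi'(s)\le u+h,\qquad\chi(s)\le\psi(s)+sh .$$
Let $\tilde B^2=\chi''(s)$. Lemma 1 with the sums exchanged gives $B\le(1+\gamma_ps)\tilde B$. So $\theta(s\tilde B)\le e^{\gamma_ps}\theta(sB)$ by (7).

Let $x=u+h+K+1+\gamma_p$. Tilt the distribution of $R_n$ as in Step 2, and apply (8) with $\lambda=x-K-\chi'(s)\ge0$. This gives
$$\mathbb P(R_n\ge x)\le e^{\chi(s)-s(x-K)}\,\theta(s\tilde B)\le e^{-I-s}\theta(sB)\le\delta .$$
Step 3 follows because $u\le t+K$ and $\gamma_p\le34$.

**Step 4.** If $s>r_p$, then $q_\delta(R_n)\le t+\tau_pL+C(1+(\ln L)/p)$.

**Proof of Step 4.** Inequality (9) with $r=s$ reads
$$q_\delta(R_n)\le u+\frac{L-I}{s}+\tau_pL .$$
The summands lie in $[0,1]$, so $|\psi'''|\le\psi''$. Since $s>p/68\ge1/34$,
$$L\ge I\ge\int_{s-1/34}^sv\psi''(v)\,dv\ge cB^2 .$$
By Step 2 and (7),
$$L-I\le s+\ln\frac1{\theta(sB)}\le s+C+\ln(1+s)+\ln(1+B)\le2s+C\ln L .$$
Dividing by $s>p/68$ proves Step 4. Steps 3 and 4 together prove part (i). ∎

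**Proof of Theorem 3(ii).** Constants here depend on $\eta$. We use Esseen's method of smoothing, with an asymmetric kernel. Its phase is borrowed from the integral representation of Coulomb wave functions.

**Step 1.** There is $L_\eta$ with the following property. For every $\ell\ge L_\eta$ there is a random variable $Z$ with a density such that $\phi_Z$ vanishes outside $[-2,2]$ and
$$\mathbb P(Z<0)\le e^{-\ell}/4,\qquad\mathbb P\big(Z\le(1+\eta)\ell/\pi\big)\ge3/4 .$$

**Proof of Step 1.** Let $U$ have density proportional to $1/(u^2+\beta^2)$ on $(-1,1)$. Fix $\beta\in(0,1]$ so small that $\mathbb P(1/(1-U^2)<1+\eta/2)>0.9$. Put $v=(\ell+\ln4)/(2\pi)$, and on the upper half-plane define
$$F(\zeta)=\frac1{\zeta+i\beta}\exp\Big(iv\operatorname{Log}\frac{1+\zeta}{1-\zeta}\Big).$$
The argument of $(1+\zeta)/(1-\zeta)$ lies in $(0,\pi)$. So the exponential has modulus at most $1$, and $F$ belongs to the Hardy space $H^2$. On the real line this modulus is $1$ for $|u|<1$ and $e^{-\pi v}$ for $|u|>1$.

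Write $\hat f(x)=(2\pi)^{-1/2}\int f(u)e^{-ixu}du$. By the Paley–Wiener theorem, $\hat F=0$ on $(-\infty,0)$. Let $f$ be $F\mathbf 1_{(-1,1)}$ normalized in $L^2$, and let $Z$ have density $|\hat f|^2$. Plancherel's theorem and $\beta\le1$ give
$$\mathbb P(Z<0)\le\frac{\int_{|u|>1}|F|^2}{\int_{|u|<1}|F|^2}\le e^{-2\pi v}=\frac{e^{-\ell}}4 .$$
Plancherel's theorem also gives $\phi_Z(\xi)=\int f(u+\xi)\overline{f(u)}\,du$, which vanishes for $|\xi|\ge2$.

The derivative of $\ln\frac{1+u}{1-u}$ is $2/(1-u^2)$. So bounded convergence gives, as $v\to\infty$,
$$\phi_Z(\xi/v)\to\mathbb E\exp\Big(\frac{2i\xi}{1-U^2}\Big).$$
Thus $Z/(2v)$ converges in distribution to $1/(1-U^2)$. Since $2v\sim\ell/\pi$, Step 1 follows from the choice of $\beta$.

**Step 2.** For large $p$ and $|\xi|\le2(1-\eta)p$ we have $|\phi_{R_n}(\xi)-\phi_{S_n}(\xi)|\le e^{-cp}|\xi|$.

**Proof of Step 2.** Put $a_k=|\phi_{X_k}(\xi)|$. Replace the summands one at a time and apply Lemma 2:
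$$|\phi_{R_n}(\xi)-\phi_{S_n}(\xi)|\le e^{-cp}|\xi|\sum_{k=1}^n(1-a_k)\prod_{j>k}a_j=e^{-cp}|\xi|\Big(1-\prod_{j=1}^na_j\Big).$$
This proves Step 2.

To finish, take $Z$ from Step 1 with $\ell=\max(L,L_\eta)$, independent of both sums. Put $V=Z/((1-\eta)p)$, so that $\phi_V$ vanishes for $|\xi|\ge2(1-\eta)p$. By the inversion formula and Step 2, the distribution functions of $R_n-V$ and $S_n-V$ differ by at most
$$\frac1{2\pi}\int_{|\xi|\le2(1-\eta)p}\frac{|\phi_{R_n}(\xi)-\phi_{S_n}(\xi)|}{|\xi|}\,d\xi\le pe^{-cp}.$$
If $c_\eta$ is small enough, the inequalities $6<L\le c_\eta p$ ensure both that $p$ is large enough for Step 2 and that $pe^{-cp}\le\delta/4$.

Let $t=q_\delta(S_n)$ and $\lambda=(1+\eta)\ell/((1-\eta)\pi p)$. Then
$$\frac34\,\mathbb P(R_n>t+\lambda)\le\mathbb P(R_n-V>t)\le\mathbb P(S_n>t)+\mathbb P(V<0)+\frac\delta4\le\frac32\,\delta .$$
Hence $q_{2\delta}(R_n)\le t+\lambda$. ∎

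**Proof of Theorem 4.** We apply Theorem 2 with $M=e$. Since $e>2$, it gives $\Lambda\ge\lambda$ with identically distributed summands. Note that $L>6.9$.

(i) If $L\le p$, Theorem 2(i) gives $\Lambda\ge cL/p$. If $L>p$, take $k=\min(n,\lceil L/(4p)\rceil)$ in Theorem 2(ii). Then $L-1-k\ge L/3$ and $2kp\le5L/2$, so
$$\Lambda\ge k\tanh^2(2/15)\ge c\min(n,L/p).$$
The bound $\Lambda\le n$ is trivial. The bound $\Lambda\le CL/p$ follows from Theorem 3(ii) with $\eta=1/2$ when $L\le c_{1/2}\,p$. Otherwise it follows from Theorem 3(i), since $\tau_p$ and $\gamma_p$ are at most $68/p$.

(ii) Combine Theorem 2(i) with Theorem 3(ii), where $\eta$ is arbitrarily small.

(iii) Let $w_*\approx1.09$ attain the maximum that defines $\kappa$, and take $k=\lfloor L/(2pw_*)\rfloor\le n$ in Theorem 2(ii). Then $(L-1-k)/(2kp)\to w_*$, so $\Lambda\ge(\kappa-o(1))L/p$. The matching upper bound follows from Theorem 3(i), because $p\tau_p\to\kappa$, $p\gamma_p\to0$ and $1+(\ln L)/p=o(L/p)$. ∎

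## References

Batzaya, G., G. Bayarmagnai, and T. Tegshjargal (2026): "On Bennett-Hoeffding inequalities with higher moments," arXiv:2612.46280.

Bennett, G. (1962): "Probability inequalities for the sum of independent random variables," *Journal of the American Statistical Association*, 57, 33–45.

Bentkus, V. (2004): "On Hoeffding's inequalities," *Annals of Probability*, 32, 1650–1673.

Cattaneo, M. D., R. P. Masini, and W. G. Underwood (2026): "Higher-order Yurinskii coupling," arXiv:2611.41795.

Eremenko, A. and P. Yuditskii (2007): "Uniform approximation of sgn $x$ by polynomials and entire functions," *Journal d'Analyse Mathématique*, 101, 313–324.

Hoeffding, W. (1963): "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Kong, W. and G. Valiant (2017): "Spectrum estimation from samples," *Annals of Statistics*, 45, 2218–2247.

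Krein, M. G. and A. A. Nudelman (1977): *The Markov Moment Problem and Extremal Problems*, American Mathematical Society.

Laha, S. and M. Austern (2026): "A novel transport divergence with applications to strong coupling inequalities and efficient concentration inequalities," arXiv:2612.04286.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

Light, B. (2020): "Concentration inequalities using higher moments information," arXiv:2006.05130.

Pandit, C. and S. Meyn (2006): "Worst-case large-deviation asymptotics with application to queueing and information theory," *Stochastic Processes and their Applications*, 116, 724–756.

Pelekis, C., J. Ramon, and Y. Wang (2015): "On the Bernstein-Hoeffding method," arXiv:1503.02284.

Pinelis, I. (2014): "On the Bennett–Hoeffding inequality," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 15–27.

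Sachdeva, S. and N. Vishnoi (2013): "Approximation theory and the design of fast algorithms," arXiv:1309.4882.

Saff, E. B. and V. Totik (1997): *Logarithmic Potentials with External Fields*, Springer.

Shevtsova, I. G. (2010): "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, 82, 862–864.

Talagrand, M. (1995): "The missing factor in Hoeffding's inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31, 689–702.

Vaaler, J. D. (1985): "Some extremal functions in Fourier analysis," *Bulletin of the American Mathematical Society*, 12, 183–216.

Zaitsev, A. Yu. (1987): "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions," *Probability Theory and Related Fields*, 74, 535–566.
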